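# Inference on sharp identified sets via unregularized optimal transport: the smoothness threshold $d-4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a moment model involves two $d$-dimensional vectors that are never observed together, its sharp identified set is described by a family of optimal transport (OT) values. We determine how accurately these values can be learned. For any twice differentiable moment function and any $s$-Hölder marginal densities, they can be estimated uniformly at rate $n^{-1/2}$ if $s>d-4$, and at rate $n^{-(s+2)/(s+d)}$, up to logarithms, otherwise. No better exponent is possible for any cost whose cross-derivative matrix is nonsingular somewhere. The densities may vanish on arbitrary unknown sets, and the transport potentials need not be regular or unique. Above the threshold we prove central limit theorems centered at the unregularized values. We obtain a test with normal critical values that controls size uniformly over all marginals and, under a connectedness condition, is asymptotically exact on the boundary of the sharp set. For panels with attrition and refreshment, the same rates hold if the attrition probability is bounded away from zero. Otherwise, when $d\ge5$, no finite degree of smoothness yields the parametric rate.

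## 1 Introduction

Economic data often come in pieces that cannot be linked. Examples are treated and untreated outcomes, repeated cross-sections, and the two waves of a panel for the units who dropped out. A parameter defined by $\mathbb E_\pi[\phi(X,Y,\theta)]=0$ is then restricted only through the marginals $\mu,\nu$ of $\pi$. A value $\theta$ is compatible with these marginals exactly when the OT values
$$c_\theta(u)=\min_{\pi\in\Pi(\mu,\nu)}\mathbb E_\pi[u'\phi(X,Y,\theta)]$$
are nonpositive for all directions $u$. Here $\Pi(\mu,\nu)$ is the set of couplings.

Franguridi and Liu (2025) develop estimation and inference for this model by adding an entropic penalty. Their bound on the estimation error is of order $n^{-1/d}$ for $d\geq 3$. Their central limit theorem (CLT) concerns the penalized values, so their test is conservative and targets an enlargement of the identified set. This leaves open when the sharp set itself admits root-$n$, nonconservative inference.

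Two features put the question outside the existing theory of smooth OT. The costs $u'\phi$ are dictated by the model, so the regularity theory for transport potentials is unavailable. Moreover, economic variables rarely have a known support on which their density is bounded below.

In this paper, we answer the question for $s$-Hölder densities while allowing for both features.

First, we construct an estimator of $c_\theta(u)$ whose error, uniformly in $(u,\theta)$, is of order $n^{-1/2}$ when $s>d-4$. For smaller $s$ the order is $n^{-(s+2)/(s+d)}$, up to logarithms. The main step is a stability theorem for the dual problem that holds however the densities vanish. Its proof uses semialgebraic geometry to cut each density into pieces that become bounded below after a change of variables.

Second, for $s>d-4$, we prove a studentized CLT that does not require unique potentials. When $\{\mu>0\}$ is connected, we also prove a CLT that is uniform in $(u,\theta)$. These results lead to a test of $\theta_0\in\Theta_I$ that needs neither a bias allowance nor the bootstrap.

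Third, we show that the exponent, and hence the threshold $d-4$, is optimal for every nondegenerate cost.

Finally, we study attrition with refreshment, where one marginal is recovered by subtraction. If some units never drop out, the optimal exponent for $d\ge5$ falls to $(s+2)/(2s+d)$, which is below $1/2$ for every $s$.

**Related literature.** First, the OT description of the identified set is taken from Fan et al. (2025) and Franguridi and Liu (2025). We borrow from Ji, Lei and Spector (2023) the idea of learning dual solutions on one subsample and averaging them on another, so that weak duality guarantees validity. Our contribution is to determine when this can be done with negligible loss.

Second, empirical OT values with smooth costs converge at rate $n^{-2/d}$ for $d\ge5$ (Manole and Niles-Weed, 2024; Hundrieser, Staudt and Munk, 2024). Population-centered limit laws for such costs are available for $d\le3$ (Hundrieser, Klatt, Munk and Staudt, 2024). In higher dimensions, Manole et al. (2024) and Lin et al. (2026) obtain CLTs for the quadratic cost when the densities are bounded below and the potentials are smooth; see also Kono (2026). The exponent $(s+2)/(s+d)$ appears in Niles-Weed and Berthet (2022) for a different problem, that of estimating a density under squared Wasserstein loss. They prove a lower bound for all $s$ and an upper bound for $s<1$.

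Third, our Lemma 1 is a coercivity inequality of the kind studied by Delalande and Mérigot (2023) and Ford (2026). Letrouit and Manole (2026) relate stability of potentials to Poincaré inequalities. No global Poincaré inequality holds in our setting.

Finally, Lemma 3 adapts the rescaling argument of Yomdin (1987) and Gromov (1987). Our density estimator is of the minimum distance type of Yatracos (1985). The lower bounds use the moment matching method of Lepski, Nemirovski and Spokoiny (1999), which Niles-Weed and Rigollet (2022) applied to Wasserstein distances.

Section 2 sets up the model. Section 3 contains the results on estimation and inference. Section 4 treats attrition with refreshment, and Section 5 concludes. All proofs are in Appendix A.

## 2 Setup and partial identification

### 2.1 Model and sharp identified set

Let $X\sim\mu$ and $Y\sim\nu$ take values in $\Omega=[0,1]^d$, and let $\phi$ take values in $\mathbb R^p$. We identify a measure with its density and write $\mu f=\int f\,d\mu$. A cost $\chi\in C^2(\mathbb R^d\times\mathbb R^d)$ is *admissible* if $|\chi|$, $\|\nabla\chi\|$ and $\|\nabla^2\chi\|_{\rm op}$ are at most one. Let $T_\chi(\mu,\nu)$ be its OT value. For $u$ in the unit ball $\mathbb B\subset\mathbb R^p$, put
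$$\chi_{u,\theta}=u'\phi(\cdot,\cdot,\theta),\qquad c_\theta(u)=T_{\chi_{u,\theta}}(\mu,\nu),\qquad D(\theta)=\max_{u\in\mathbb B}c_\theta(u).$$

**Assumption 1.** The set $\Theta$ is a compact subset of a Euclidean space. Every $\chi_{u,\theta}$ is admissible, and $\phi$ is Lipschitz in $\theta$, uniformly in $(x,y)$.

The bound of one is a normalization, since rescaling $\phi$ does not change the model. The sharp identified set is $\Theta_I=\{\theta:D(\theta)=0\}$ (Franguridi and Liu, 2025, Theorem 1).

Fix $s>0$ and $L\ge1$, and let $\underline s$ be the largest integer strictly below $s$. The norm $\|\cdot\|_{C^s}$ is the largest sup norm of a derivative of order at most $\underline s$, plus the largest $(s-\underline s)$-Hölder constant of a derivative of order $\underline s$. Let $\mathcal P$ be the set of probability densities on $\Omega$ with $C^s$ norm at most $L$.

**Assumption 2.** $\mu,\nu\in\mathcal P$.

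The set $\{\mu>0\}$ may have infinitely many components, as well as cusps and arbitrarily thin necks.

We work with the dual problem. Call $(f,g)$ a *conjugate pair* for $\chi$ if $f(0)=0$ and, on all of $\mathbb R^d$,
$$f(x)=\min_{y\in\Omega}\{\chi(x,y)-g(y)\},\qquad g(y)=\min_{x\in\Omega}\{\chi(x,y)-f(x)\}.$$
For admissible $\chi$, both functions are $1$-Lipschitz and bounded by $3$. The functions $\frac12\|\cdot\|^2-f$ and $\frac12\|\cdot\|^2-g$ are convex. By Kantorovich duality (Villani, 2009, Theorem 5.10), $T_\chi(\mu,\nu)$ is the maximum of $\mu f+\nu g$ over conjugate pairs. We call a maximizer an *optimal pair* for $(\chi,\mu,\nu)$.

### 2.2 Toy example

The following heuristic explains the rate. Take the cost $\|x-y\|^2$, and let $\mu$ and $\nu$ both contain two narrow bumps of mass $m$ at distance $\ell$. If a fraction $t$ of one bump of $\nu$ is moved to the other, the OT value changes by about $|t|m\ell^2$. This function has a kink at $t=0$, so sampling errors in different bumps do not average out.

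An $s$-Hölder density can contain about $\ell^{-d}$ bumps of mass $m=\ell^{s+d}$. When $m=1/n$, their masses cannot be learned, and the total uncertainty is about $\ell^{s+2}=n^{-(s+2)/(s+d)}$. This is below $n^{-1/2}$ exactly when $s>d-4$. The main difficulty is to show that no other way of vanishing is worse.

## 3 Estimation and inference

We observe independent random samples of size $3n$ from $\mu$ and from $\nu$, with $n\ge3$. We pair them by index, so that the pairs have law $\mathbb P=\mu\otimes\nu$, and split them into three folds of size $n$. Let $\hat\mu,\hat\nu$ be the empirical marginals of the first fold. Let $\mathbb P_2,\mathbb P_3$ be the empirical measures of the other two.

### 3.1 Estimation

Given countably many functions $\psi_i:\Omega\to[0,1]$ and weights $\kappa_i\ge1$ with $\sum_ie^{-\kappa_i}<\infty$, define
$$\mathsf d(\mu,\tilde\mu)=\sup_i\kappa_i^{-1/2}\left|\sqrt{\mu\psi_i}-\sqrt{\tilde\mu\psi_i}\right|.\tag{1}$$
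Every distribution can be learned at the parametric rate in such a distance. Indeed, Hoeffding (1963, Theorem 1) bounds the tails of $\hat\mu\psi_i$ in terms of the Bernoulli Kullback–Leibler divergence, which dominates the squared difference of square roots. A union bound then gives, for $t\ge1$,
$$\Pr\left(\sqrt n\,\mathsf d(\hat\mu,\mu)>t\right)\le2\sum_ie^{-t^2\kappa_i}\le Ce^{-t^2}.\tag{2}$$

Our central result is that one distance of this form controls the loss from using the wrong potentials.

**Theorem 1 (Stability without a lower bound on the densities).** *There are a distance of the form (1) and constants $C,a>0$, depending only on $(d,s,L)$, with the following property. Let $\mu,\nu,\tilde\mu,\tilde\nu\in\mathcal P$, and let $\chi,\tilde\chi$ be admissible. Let $(f,g)$ be optimal for $(\chi,\mu,\nu)$ and $(\tilde f,\tilde g)$ be optimal for $(\tilde\chi,\tilde\mu,\tilde\nu)$. Put*
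$$\epsilon=\|\chi-\tilde\chi\|_\infty,\qquad\omega=\sup_\Omega\max\{|\tilde f-f|,|\tilde g-g|\}.$$
*If $\mathsf d(\mu,\tilde\mu)$ and $\mathsf d(\nu,\tilde\nu)$ are at most $\delta\in(0,1]$, then*
$$0\le T_\chi(\mu,\nu)-(\mu\tilde f+\nu\tilde g-\epsilon)\le4\epsilon+C\begin{cases}\delta(\delta+\omega)^a,&s>d-4,\\ \delta^{2(s+2)/(s+d)}\log^7(e/\delta),&s\le d-4.\end{cases}$$

*Proof.* See Appendix A.1. ∎

From now on, $\mathsf d$ is this distance. The estimator has three steps.

1. Fix a finite subset of $\mathcal P$ that is $1/n$-dense in the sup norm. Let the pilot densities $\tilde\mu$ and $\tilde\nu$ minimize $\mathsf d(\cdot,\hat\mu)$ and $\mathsf d(\cdot,\hat\nu)$ over it.
2. Fix a $1/n$-net of $\mathbb B\times\Theta$ of size polynomial in $n$. For each net point, with cost $\tilde\chi$, choose an optimal pair $(\tilde f,\tilde g)$ for $(\tilde\chi,\tilde\mu,\tilde\nu)$. For arbitrary $(u,\theta)$, use the nearest net point to define
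$$\tilde h_{u,\theta}(x,y)=\tilde f(x)+\tilde g(y)-\|\chi_{u,\theta}-\tilde\chi\|_\infty.$$
By construction, $\tilde h_{u,\theta}\le\chi_{u,\theta}$ on $\Omega^2$.
3. Set $\hat c_\theta(u)=\mathbb P_2\tilde h_{u,\theta}$ and $\hat D(\theta)=\sup_{u\in\mathbb B}\hat c_\theta(u)$.

Define
$$r_n=\begin{cases}n^{-1/2},&s>d-4,\\ n^{-(s+2)/(s+d)}(\log n)^7,&s\le d-4.\end{cases}$$

**Theorem 2 (Uniform rate).** *Under Assumption 1,*
$$\sup_{\mu,\nu\in\mathcal P}\mathbb E\sup_{(u,\theta)\in\mathbb B\times\Theta}|\hat c_\theta(u)-c_\theta(u)|\le Cr_n.$$

*Proof.* See Appendix A.2. ∎

The same bound follows for $\sup_\theta|\hat D(\theta)-D(\theta)|$. Hence, if $r_n=o(\eta_n)$, the set $\{\hat D\le\eta_n\}$ lies between $\Theta_I$ and $\{D\le2\eta_n\}$ with probability tending to one.

### 3.2 Inference

**Theorem 3 (CLT for the unregularized value).** *Suppose that Assumptions 1 and 2 hold and $s>d-4$.*

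*(i) Fix $(u,\theta)$, and suppose that $f(X)+g(Y)$ has positive variance under $\mathbb P$ for every optimal pair. If $\hat\sigma_{u,\theta}^2$ is the variance of $\tilde h_{u,\theta}$ under $\mathbb P_2$, then*
$$\sqrt n\,(\hat c_\theta(u)-c_\theta(u))/\hat\sigma_{u,\theta}\rightsquigarrow N(0,1).$$

*(ii) Suppose that $\{\mu>0\}$ is connected. Then, on the support of $\mathbb P$, the function $h_{u,\theta}(x,y)=f(x)+g(y)$ is the same for all optimal pairs, and*
$$\sup_{u,\theta}\left|\hat c_\theta(u)-c_\theta(u)-(\mathbb P_2-\mathbb P)h_{u,\theta}\right|=o_p(n^{-1/2}).$$
*Moreover, $\sqrt n(\hat c-c)$ converges weakly in $\ell^\infty(\mathbb B\times\Theta)$ to a centered Gaussian process with continuous paths and covariance $\operatorname{Cov}_{\mathbb P}(h_{u,\theta},h_{\bar u,\bar\theta})$.*

*Proof.* See Appendix A.3. ∎

In case (ii), the estimator is first-order equivalent to one that knows the true potentials. Averaging over cyclic permutations of the folds replaces $\mathbb P_2$ by the empirical measure of the full sample.

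To test $H_0:\theta_0\in\Theta_I$ at level $\alpha<1/2$, let $\hat u$ maximize $\hat c_{\theta_0}(u)$ over a finite $1/n$-net of the unit sphere. Put $\hat h=\tilde h_{\hat u,\theta_0}$, and let $\hat\sigma^2$ be its variance under $\mathbb P_3$. With $z_{1-\alpha}$ the standard normal quantile, reject when
$$\sqrt n\,\mathbb P_3\hat h>z_{1-\alpha}\hat\sigma+n^{-1/8}.$$
The last term guards against a vanishing variance.

**Theorem 4 (Size, power and exactness).** *Suppose that Assumption 1 holds.*

*(i) For all probability measures $\mu,\nu$ on $\Omega$ and all $\theta_0\in\Theta_I$, the rejection probability is at most $\alpha+Cn^{-1/12}$.*

*(ii) If $M_n\to\infty$, the rejection probability tends to one uniformly over $\mu,\nu\in\mathcal P$ and $\theta_0$ with $D(\theta_0)\ge M_nr_n$.*

*(iii) Let the conditions of Theorem 3(ii) hold. Suppose that $\max_{\|u\|=1}c_{\theta_0}(u)=0$ and that $h_{u,\theta_0}$ has positive variance at every maximizer. Then the rejection probability tends to $\alpha$.*

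*Proof.* See Appendix A.4. ∎

By continuity, the equality in (iii) holds at every boundary point of $\Theta_I$ relative to $\Theta$. The maximizing direction need not be unique.

### 3.3 Optimality

Call a cost *nondegenerate* if the $d\times d$ matrix $\nabla^2_{xy}\chi$ is nonsingular at some point of $\Omega^2$.

**Theorem 5 (Lower bound).** *Let $\chi$ be admissible and nondegenerate, and let $L$ be sufficiently large. There is $\kappa>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat T}\ \sup_{\mu,\nu\in\mathcal P}\Pr\left(|\hat T-T_\chi(\mu,\nu)|\ge\kappa\max\left\{n^{-1/2},\frac{n^{-(s+2)/(s+d)}}{(\log n)^{3d}}\right\}\right)\ge\frac14,$$
*where the infimum is over all estimators.*

*Proof.* See Appendix A.5. ∎

For the moment function $\chi(x,y)-\theta$, the left endpoint of $\Theta_I$ is $T_\chi(\mu,\nu)$. The bound therefore also applies to estimating the identified set in Hausdorff distance. The parametric rate is thus attainable when $s>d-4$ and unattainable when $s<d-4$, already for a parameter as simple as $\mathbb E[X'Y]$.

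## 4 Panels with attrition and refreshment

Suppose that a known share $q\in(0,1)$ of the units stays in a two-wave panel. Stayers have joint law $R$, with second marginal $\rho_{\rm ret}$. Attriters have marginals $\mu,\nu$, and the criterion becomes
$$c_\theta(u)=q\,R\chi_{u,\theta}+(1-q)\,T_{\chi_{u,\theta}}(\mu,\nu).$$
We observe independent samples of size $3n$ from $R$, from $\mu$, and from the refreshment density $\rho=q\rho_{\rm ret}+(1-q)\nu$.

For $0\le\gamma<1-q$, let $\mathcal R_\gamma$ be the model in which $\mu,\nu,\rho_{\rm ret}\in\mathcal P$ and $(1-q)\nu\ge\gamma\rho$. The inequality says that the probability of attrition, given the second-wave outcome, is at least $\gamma$. Thus $\mathcal R_0$ places no lower bound on attrition.

**Theorem 6 (Rates under attrition).** *Suppose that Assumption 1 holds, and measure risk by $\mathbb E\sup_{u,\theta}|\hat c_\theta(u)-c_\theta(u)|$.*

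*(i) If $\gamma>0$, some estimator has risk at most $Cr_n$ over $\mathcal R_\gamma$.*

*(ii) Some estimator has risk at most $C(\log n)^2\left(n^{-1/2}+n^{-(s+2)/(2s+d)}\right)$ over $\mathcal R_0$.*

*(iii) Let $\chi_{u,\theta}$ be nondegenerate and $L$ sufficiently large. The lower bound of Theorem 5 holds for $c_\theta(u)$ over $\mathcal R_\gamma$. Over $\mathcal R_0$, it holds with $(s+2)/(2s+d)$ in place of $(s+2)/(s+d)$.*

*Proof.* See Appendices A.5 and A.6. ∎

The loss under $\mathcal R_0$ arises where attriters are rare. In those regions the noise in the recovered marginal comes from the stayers, so it does not shrink together with $\nu$.

## 5 Conclusion

For smooth moment functions and $s$-Hölder marginals, root-$n$ inference on the sharp identified set is possible once $s>d-4$. For nondegenerate costs it is impossible below that threshold.

Three limitations remain. For $s\le d-4$ the upper and lower bounds differ by logarithmic factors, so attainability of the exact parametric rate at $s=d-4$ is not settled. Discontinuous moment functions are not covered. Finally, the pilot densities depend on $(s,L)$ and are not designed for fast computation, although the size guarantee in Theorem 4(i) holds for any pilot.

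## Appendix A. Proofs of theoretical results

Constants $C$ never depend on $n$ or on the marginals. Let $\mathbb I=(0,1)^d$, and let $\mathcal D_j$ be the set of dyadic subcubes of $\Omega$ of side $2^{-j}$. For a cube $Q$, let $\iota_Q$ be the translation and dilation that maps the unit cube onto $Q$. Let $\|\varphi\|_r$ be the largest sup norm of a derivative of $\varphi$ of order at most $r$. In Appendix A.1, covers and partitions are understood up to Lebesgue null sets.

We write $[G]_v(x)=G(x+v)+G(x-v)-2G(x)$. If $\varphi$ is Lipschitz on $[-t,1+t]$, then
$$\int_0^1[\varphi]_t=\Big(\int_1^{1+t}-\int_0^t\Big)\{\varphi(\xi)-\varphi(\xi-t)\}\,d\xi\le2t^2\operatorname{Lip}(\varphi).\tag{3}$$

We also use the following fact. For $\zeta$ defined on the unit cube and every $i\ge0$,
$$\|\zeta\|_\infty\le C\Big(2^{-is}\|\zeta\|_{C^s}+\max_{B\in\mathcal D_i}2^{id}\Big|\int_B\zeta\Big|\Big).\tag{4}$$
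To see this, fix $i_0$ with $2^{i_0}>\underline s$. The claim is trivial for $i<i_0$. Otherwise, on each cube of $\mathcal D_{i-i_0}$, the function $\zeta$ is within $C2^{-is}\|\zeta\|_{C^s}$ of a polynomial of degree at most $\underline s$. Such a polynomial is determined by its averages over the $2^{i_0d}$ subcubes. By equivalence of norms, it is bounded by a constant times the largest of their absolute values.

### A.1 Proof of Theorem 1

Put $w=\tilde f-f$ and $\bar\mu=\mu+\tilde\mu$. Define the convex functions $F=\frac12\|\cdot\|^2-f$, $\tilde F=\frac12\|\cdot\|^2-\tilde f$ and $G=F+\tilde F$, so that $w=F-\tilde F$. For almost every $x$, let
$$H(x)=\sup_{v\in\mathbb R^d}\left\{|\nabla w(x)'v|-[G]_v(x)\right\}\ge0.$$
The two dual losses are
$$\Gamma_1=T_\chi(\mu,\nu)-(\mu\tilde f+\nu\tilde g-\epsilon),\qquad\Gamma_2=T_{\tilde\chi}(\tilde\mu,\tilde\nu)-(\tilde\mu f+\tilde\nu g-\epsilon).$$
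By optimality, their sum is
$$\Gamma=2\epsilon+(\tilde\mu-\mu)w+(\tilde\nu-\nu)(\tilde g-g).\tag{5}$$
We will show that $\Gamma$ dominates $\int H\,d\bar\mu$. We then bound $(\tilde\mu-\mu)w$ by a quarter of this integral plus a term of the required order.

**Step 1: The dual loss controls $H$.**

**Lemma 1.** *We have $\int H\,d\mu\le\Gamma_1$ and $\int H\,d\tilde\mu\le\Gamma_2$. If $(\tilde\mu,\tilde\nu)=(\mu,\nu)$, then $\int\|\nabla w\|\,d\mu\le C\sqrt\epsilon$.*

*Proof.* Let $\pi$ be an optimal coupling for $(\chi,\mu,\nu)$. For $\pi$-almost every $(x,y)$, both $f$ and $\tilde f$ are differentiable at $x$, and $x$ minimizes $\chi(\cdot,y)-f$ over $\mathbb R^d$. Hence $\nabla_x\chi(x,y)=\nabla f(x)$. For any $v$ we have $\tilde g(y)\le\chi(x+v,y)+\epsilon-\tilde f(x+v)$, and so
$$\begin{aligned}\chi(x,y)+\epsilon-\tilde f(x)-\tilde g(y)&\ge\tilde f(x+v)-\tilde f(x)-\nabla f(x)'v-\tfrac12\|v\|^2\\&=\nabla w(x)'v-\{\tilde F(x+v)-\tilde F(x)-\nabla\tilde F(x)'v\}\\&\ge\nabla w(x)'v-[G]_v(x).\end{aligned}$$
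The last step uses convexity. Take the supremum over $v$ and integrate against $\pi$ to get the first bound. The second is symmetric.

If the marginals coincide, (5) gives $\int H\,d\mu\le\epsilon$. For $t\le1$ and each coordinate vector $e_i$, we have $t|\partial_iw|\le H+[G]_{te_i}$. By (3) and $\mu\le L$, it follows that $\int|\partial_iw|\,d\mu\le\epsilon/t+Ct$. Optimize over $t$. ∎

**Step 2: Affine approximation on cubes.** For $Q\in\mathcal D_j$ with center $x_Q$ and side $\ell=2^{-j}$, define
$$\Delta_Q=\sum_{i=1}^d[G]_{4d\ell e_i}(x_Q),\qquad\omega_Q=\min\{\Delta_Q,\omega\},\qquad Q^*=x_Q+[-2\ell,2\ell]^d.$$
Let $w_Q$ be a best uniform affine approximation of $w$ on $Q$.

**Lemma 2.**

*(a) $\sum_{Q\in\mathcal D_j}\Delta_Q\le C\ell^{2-d}$.*

*(b) After subtracting an affine function, $G$ is $C\Delta_Q/\ell$-Lipschitz on $Q^*$.*

*(c) $|w-w_Q|\le\omega_Q$ on $Q$.*

*(d) The oscillation of $w$ on $Q$ is at most $C(\Delta_Q+H(x))$ for almost every $x\in Q$.*

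*Proof.* Along a row of cubes parallel to $e_i$, the terms $[G]_{4d\ell e_i}(x_Q)$ telescope to at most $8d$ increments of $G$, each of size at most $C\ell$. There are $\ell^{1-d}$ rows, which gives (a).

Subtract from $F$ and $\tilde F$ supporting affine functions at $x_Q$. The results are nonnegative and convex. Their sum is at most $\Delta_Q$ at the points $x_Q\pm4d\ell e_i$. The convex hull of these points contains $x_Q+[-4\ell,4\ell]^d$, so both functions take values in $[0,\Delta_Q]$ there. By convexity, both are $C\Delta_Q/\ell$-Lipschitz on $Q^*$. This proves (b) and the bound $\Delta_Q$ in (c). The bound $\omega$ follows by comparison with the zero function.

The same argument shows that $\nabla w$ oscillates by at most $C\Delta_Q/\ell$ on $Q$. Taking $\|v\|=\ell$ in the definition of $H$ gives $\ell\|\nabla w(x)\|\le H(x)+2\Delta_Q$. These two facts give (d). ∎

**Step 3: Charts with controlled Jacobians.** Let
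$$Z=\{z\in\mathbb I:|P_b(z)|<1,\ b=1,2,3\},$$
where the $P_b$ are polynomials of degree at most $d_0$ with arbitrary coefficients. We use the Yomdin–Gromov algebraic lemma in the following form.

> **(YG)** For each $r$ there is $M=M(d,d_0,r)$ such that $Z$ is covered by the images of at most $M$ injective $C^r$ maps $\Psi:\mathbb I\to Z$ with $\|\Psi\|_r\le M$ and $\|P_b\circ\Psi\|_r\le M$.

This is the cellular parametrization theorem of Binyamini and Novikov (2021), applied to the map $(P_1,P_2,P_3)$ with the coefficients as parameters. Cellular maps are injective, and cells of lower dimension have null images.

We also need each Jacobian to be comparable to a constant. This requires infinitely many charts, but their volumes decay rapidly.

**Lemma 3.** *For all integers $r_0,N\ge2$ there is $C=C(d,d_0,r_0,N)$ such that $Z$ is covered by the images of finitely or countably many injective maps $\Phi_k:\mathbb I\to Z$, $k\ge1$, with the following properties. There are numbers $0<v_k\le Ck^{-N}$ such that, with $J_k=|\det D\Phi_k|$,*
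$$\|\Phi_k\|_{r_0}\le C,\qquad\|P_b\circ\Phi_k\|_{r_0}\le C,\qquad J_k\ge v_k,\qquad\|J_k\|_{r_0}\le Cv_k.$$

*Proof.* Fix $r\ge\max\{r_0,N(d+1)+1\}$. Let $t$ be the reciprocal of a large integer, and let $M$ denote constants depending only on $(d,r)$.

Suppose that $\|\varphi\|_r\le1$ on $\mathbb I$, and divide $\mathbb I$ into cubes $B$ of side $t$. Taylor's theorem gives $\varphi\circ\iota_B=t^r(P+e)$, where $P$ is a polynomial of degree below $r$ and $\|e\|_r\le M$. Where $|\varphi\circ\iota_B|\le t^r$, we have $|P|<M+2$. Apply (YG) of order $r+1$ to $P/(M+2)$ and compose with $\iota_B$. This covers $\{|\varphi|\le t^r\}$ by the images of at most $Mt^{-d}$ injective maps $\Psi:\mathbb I\to\mathbb I$ such that
$$\|D\Psi\|_r\le Mt,\qquad\|\varphi\circ\Psi\|_r\le Mt^r.\tag{6}$$

We now construct generations of injective maps $\Phi:\mathbb I\to Z$. For a fixed constant $A$, generation $i$ will have at most $At^{-(d+1)i}$ members, each satisfying
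$$\|\Phi\|_{r+1}\le A,\qquad\|P_b\circ\Phi\|_{r+1}\le A,\qquad\|\det D\Phi\|_r\le A_i:=At^{(r-1)i}.$$
Generation zero is given by (YG) applied to $Z$. For $\Phi$ in generation $i$, apply (6) to $\varphi=\det D\Phi/A_i$. The maps $\Phi\circ\Psi$ form the next generation.

By the chain rule, every term of a derivative of positive order of $\Phi\circ\Psi$ or $P_b\circ\Phi\circ\Psi$ contains a derivative of $\Psi$. These derivatives are therefore bounded by $MtA$. Also,
$$\|\det D(\Phi\circ\Psi)\|_r=A_i\|(\varphi\circ\Psi)\det D\Psi\|_r\le Mt^rA_i.$$
Fixing $t$ so that $Mt\le1$ for all these constants closes the induction.

The part of the domain of $\Phi$ not passed to the next generation lies in $\{|\varphi|>t^r\}$. Divide $\mathbb I$ into cubes $B$ of side $t^r/(2d)$ and keep those that meet this set. On them $|\varphi|\ge t^r/2$. The maps $\Phi\circ\iota_B$ are the required charts, with $v$ a fixed multiple of $A_i$.

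The images of generation $i$ have total volume at most $Ct^{(r-d-2)i}$, which tends to zero. Hence the charts cover $Z$. List them by generation. A chart from generation $i$ has index $k\le Ct^{-(d+1)i}$, so $v_k\le Ck^{-(r-1)/(d+1)}\le Ck^{-N}$. ∎

**Step 4: Construction of the distance.** If $s\le d-4$, set $\beta=(s+2)/(s+d)\le1/2$. If $s>d-4$, choose
$$\frac12<\beta<\min\Big\{1,\ \frac{s+2}{s+d},\ \frac{2(s+1)}{2s+d}\Big\}.$$
In both cases $\beta<\min\{1,2(s+1)/(2s+d)\}$. We use Lemma 3 with $r_0=\lceil s\rceil+2$ and with $N$ such that $N(1-\max\{\beta,1/2\})\ge8$.

Take Taylor polynomials and round their coefficients. This gives a constant $C_0\ge L$ such that, for each dyadic cube $Q$ of side $\ell$,
$$\|\ell^{-s}\mu\circ\iota_Q-P_Q\|_{C^s}\le C_0,\qquad\|\ell^{-s}\tilde\mu\circ\iota_Q-\tilde P_Q\|_{C^s}\le C_0.\tag{7}$$
Here $P_Q,\tilde P_Q$ have degree at most $\underline s$ and integer coefficients bounded by $C_0\ell^{-s}$.

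We assign each point to the first scale at which $\bar\mu$ exceeds a multiple of $\ell^s$. Define
$$U_Q=\iota_Q\{z\in\mathbb I:P_Q(z)+\tilde P_Q(z)>3C_0\},\qquad A_Q=Q\setminus\bigcup_{Q'\supsetneq Q}U_{Q'},\qquad E_Q=A_Q\cap U_Q,$$
where $Q'$ ranges over dyadic cubes. By (7), $\bar\mu\ge\ell^s$ on $U_Q$ and $\bar\mu\le5C_0\ell^s$ on $Q\setminus U_Q$. Consequently, $\bar\mu\le5C_0(2\ell)^s$ on $A_Q$, and the sets $E_Q$ partition $\{\bar\mu>0\}$.

With $C_1=(5\cdot2^s+2)C_0$, we have $E_Q\subset\iota_Q(Z_Q)\subset U_Q$, where
$$Z_Q=\{z\in\mathbb I:\ |P_Q|<C_1,\ |\tilde P_Q|<C_1,\ 3C_0<P_Q+\tilde P_Q<2C_1\}.$$
This set has the form required by Lemma 3. Fix one system of charts for each possible pair of polynomials, and put
$$\Phi_{Q,k}=\iota_Q\circ\Phi_k,\qquad E_{Q,k}=\big(E_Q\cap\Phi_{Q,k}(\mathbb I)\big)\setminus\bigcup_{k'<k}\Phi_{Q,k'}(\mathbb I).$$

All these objects are determined by the *label* of $Q$, meaning $Q$ itself together with the polynomials of $Q$ and of its ancestors. As $\mu,\tilde\mu$ range over $\mathcal P$, at most $e^{C(1+j)^2}$ labels occur at level $j$.

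Let $z_0=1$, and let $z_1,\dots,z_d$ be the coordinates of $\iota_Q^{-1}$. The family $(\psi_i)$ in (1) consists of the functions
$$z_b\mathbf 1_Q,\qquad z_b\mathbf 1_{A_Q},\qquad z_b\mathbf 1_{E_{Q,k}},\qquad\mathbf 1_{\Phi_{Q,k}(B)},\qquad\mathbf 1_{\Phi_{Q,k}(B)\cap E_{Q,k}},$$
over all levels $j$, all possible labels, all $0\le b\le d$, all $k$, and all $B\in\mathcal D_i$ with $i\ge0$. Each receives the weight
$$\kappa=C_2(1+j)^2k^2(1+i),$$
with $k=1$ or $i=0$ when that index is absent. For large $C_2$, the sum of $e^{-\kappa}$ is finite. The family depends only on $(d,s,L)$.

If $\mathsf d(\mu,\tilde\mu)\le\delta$, each member $\psi$, with weight $\kappa$, satisfies
$$|(\tilde\mu-\mu)\psi|\le\min\big\{\bar\mu\psi,\ \delta\sqrt{2\kappa\,\bar\mu\psi}\big\}.\tag{8}$$

**Step 5: The estimate in one chart.** Fix $Q\in\mathcal D_j$ and $k$, and abbreviate
$$\Phi=\Phi_{Q,k},\quad E=E_{Q,k},\quad m=\ell^{s+d}v_k,\quad\Lambda=(1+j)k,\quad\eta=\min\{1,\delta^2/m\}.$$
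We claim that
$$\Big|\int_E(w-w_Q)\,d(\tilde\mu-\mu)\Big|\le\frac1{16\Lambda^2}\int_QH\,d\bar\mu+C\Lambda^6m\big(\Delta_Q\eta^\beta+\omega_Q\eta^{1/2}\big).\tag{9}$$

Consider the pulled-back densities $(\mu\circ\Phi)|\det D\Phi|$ and $(\tilde\mu\circ\Phi)|\det D\Phi|$. By (7) and Lemma 3, their $C^s$ norms are at most $Cm$ and their sum is at least $m$. Let $\zeta$ be the second minus the first, divided by $m$. Put $W=w\circ\Phi$, $\bar W=\int_{\mathbb I}W$ and $\bar H=\int_{\mathbb I}H\circ\Phi$. Since $\Phi$ is injective,
$$m\bar H\le\int_QH\,d\bar\mu.\tag{10}$$

*(a) The gradient of $W$.* We show that for $0<t\le1$,
$$\|\nabla W\|_{L^1}\le C(\bar H/t+t\Delta_Q).\tag{11}$$
It suffices to treat $t$ below a small constant. Let $\Upsilon(\xi)$, $0<\xi<1$, be the image under $\Phi$ of a segment parallel to $e_i$. Its first two derivatives are bounded by $C\ell$. Extend it affinely beyond the endpoints to a $C^1$ curve.

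With $v=t\,\dot\Upsilon(\xi)$, the points $\Upsilon(\xi)\pm v$ and $\Upsilon(\xi\pm t)$ lie in $Q^*$ and differ by at most $C\ell t^2$. Let $G_0$ be $G$ minus the affine function in Lemma 2(b). Almost everywhere,
$$t|\partial_iW|\le H\circ\Phi+[G_0]_v(\Upsilon(\xi))\le H\circ\Phi+[G_0\circ\Upsilon]_t(\xi)+Ct^2\Delta_Q.$$
The function $G_0\circ\Upsilon$ is $C\Delta_Q$-Lipschitz on $[-t,1+t]$. Integrating and using (3) proves (11).

*(b) The centered part.* We show that
$$\Big|\int_E(w-\bar W)\,d(\tilde\mu-\mu)\Big|\le C\Lambda m\,\eta^{\beta/2}\|\nabla W\|_{L^1}.\tag{12}$$
The left side equals $m\,|\int(W-\bar W)\zeta\mathbf 1_{\Phi^{-1}E}|$. If $\eta=1$, the claim follows from $\|\zeta\|_\infty\le C$ and the Poincaré inequality on $\mathbb I$.

Suppose that $\eta<1$. By (8), the averages of $\zeta$ and of $\zeta\mathbf 1_{\Phi^{-1}E}$ over any cube of $\mathcal D_i$ are at most
$$\tau_i=C\Lambda\sqrt{(1+i)2^{id}\eta}$$
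in absolute value. Let $W_i$ be obtained by averaging $W$ over the cubes of $\mathcal D_i$. The Poincaré inequality gives $\|W-W_i\|_{L^1}\le C2^{-i}\|\nabla W\|_{L^1}$. Choose $i^*$ with $2^{-i^*}\asymp\eta^{1/(2s+d)}$, and write
$$W-\bar W=\sum_{i=1}^{i^*}(W_i-W_{i-1})+(W-W_{i^*}).$$
Use the bounds $\tau_i$ on the sum and (4) on the last term. The left side of (12) is then at most $Cm\|\nabla W\|_{L^1}$ times
$$\sum_{i=0}^{i^*}2^{-i}\tau_i+2^{-i^*(s+1)}\le C\Lambda(1+i^*)^{3/2}\max\big\{\eta^{1/2},\eta^{(s+1)/(2s+d)}\big\}\le C\Lambda\eta^{\beta/2}.$$

*(c) The affine part.* On $Q$, the affine function $\bar W-w_Q$ is bounded by $\omega_Q$ plus the oscillation of $w$. That oscillation is at most $2\omega$. By Lemma 2(d), it is also at most $C(\Delta_Q+\bar H)$. Hence the coefficients of $\bar W-w_Q$ in the basis $z_0,\dots,z_d$ are bounded by $C(\omega_Q+\bar H)$, and (8) gives
$$\Big|\int_E(\bar W-w_Q)\,d(\tilde\mu-\mu)\Big|\le C\Lambda m\,\eta^{1/2}(\omega_Q+\bar H).\tag{13}$$

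By (11)–(13) and $\eta^{1/2}\le\eta^{\beta/2}$, for every $0<t\le1$ the left side of (9) is at most
$$C_3\Lambda m\big\{\eta^{\beta/2}(\bar H/t+t\Delta_Q)+\eta^{1/2}\omega_Q\big\}.$$
Take $t=16C_3\Lambda^3\eta^{\beta/2}$. If $t\le1$, this bound and (10) give (9). If $t>1$, the left side of (9) is at most $\Delta_Q\bar\mu(E)\le Cm\Delta_Qt^2$, which again gives (9).

**Step 6: Summation.** Let $Q^\uparrow$ be the parent of $Q$, and put $w_{\Omega^\uparrow}=0$. A point of $E_Q$ belongs to $A_{Q'}$ exactly when $Q'\supseteq Q$. Telescoping along ancestors gives
$$(\tilde\mu-\mu)w=\sum_Q\int_{A_Q}(w_Q-w_{Q^\uparrow})\,d(\tilde\mu-\mu)+\sum_{Q,k}\int_{E_{Q,k}}(w-w_Q)\,d(\tilde\mu-\mu).$$
Both series converge absolutely, by Lemma 2 and $\bar\mu(A_Q)\le C\ell^{s+d}$.

Put $\ell_j=2^{-j}$ and $\eta_j=\min\{1,\delta^2\ell_j^{-s-d}\}$. Lemma 2(a) gives
$$\sum_{Q\in\mathcal D_j}\omega_Q\le C\ell_j^{-d}\min\{\ell_j^2,\omega\}.$$
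On $Q$, the affine function $w_Q-w_{Q^\uparrow}$ is bounded by $\omega_Q+\omega_{Q^\uparrow}$. When $Q=\Omega$, it is bounded by $2\omega\le C\min\{1,\omega\}$. By (8), level $j$ of the first series is therefore at most $C(1+j)\ell_j^s\min\{\ell_j^2,\omega\}\eta_j^{1/2}$ in absolute value.

For the second series we use (9). For $b\in\{\beta,1/2\}$ we have $m\eta^b\le C\ell_j^{s+d}v_k^{1-b}\eta_j^b$, and our choice of $N$ gives $\sum_kk^6v_k^{1-b}\le C$. Also $\sum_{j,k}(16\Lambda^2)^{-1}<1/4$. Altogether,
$$|(\tilde\mu-\mu)w|\le\frac14\int H\,d\bar\mu+C\Sigma,\qquad\Sigma=\sum_{j\ge0}(1+j)^6\Big\{\ell_j^{s+2}\eta_j^\beta+\ell_j^s\min\{\ell_j^2,\omega\}\eta_j^{1/2}\Big\}.$$
By Lemma 1, the integral is at most $\Gamma$. The same argument applies to the second marginal, so (5) yields $\Gamma\le2\epsilon+\Gamma/2+C\Sigma$. Hence
$$0\le\Gamma_1\le\Gamma\le4\epsilon+C\Sigma.$$

If $s\le d-4$, each expression in braces is at most $2\min\{\ell_j^{s+2},\delta^{2\beta}\}$. Thus $\Sigma\le C\delta^{2\beta}\log^7(e/\delta)$.

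If $s>d-4$, the first terms sum to at most $C\delta^{2\beta}$, because $\beta(s+d)<s+2$. Choose $0<a\le2\beta-1$ with $4a<s-d+4$. Since $\min\{\ell_j^2,\omega\}\le\ell_j^{2-2a}\omega^a$, the second terms sum to at most
$$\delta\omega^a\sum_j(1+j)^6\ell_j^{(s-d+4-4a)/2}\le C\delta\omega^a.$$
As $\delta^{2\beta}\le\delta^{1+a}$, the proof is complete. ∎

### A.2 Proof of Theorem 2

Let $N_{[\,]}$ denote bracketing numbers.

**Lemma 4.** *Let $\mu,\tilde\mu,\tilde\nu\in\mathcal P$. Let $\mathcal F$ consist of the first components of all optimal pairs for $(\chi_{u,\theta},\tilde\mu,\tilde\nu)$, $(u,\theta)\in\mathbb B\times\Theta$. If $0<\varepsilon\le1$ and $\|\tilde\mu-\mu\|_\infty\le\varepsilon^2$, then*
$$\log N_{[\,]}(C\varepsilon,\mathcal F,L^2(\mu))\le C\varepsilon^{-2d/(s+4)}\log(e/\varepsilon).$$

*Proof.* Take a dyadic $\ell\asymp\varepsilon^{2/(s+4)}$. On each dyadic cube $Q$ of side $\ell$, the density $\tilde\mu$ is within $C_0\ell^s$ of a polynomial $P$ of degree at most $\underline s$. The set $Q\cap\{P>2C_0\ell^s\}$ is semialgebraic of bounded complexity, so it has at most $C$ connected components (Milnor, 1964). We obtain at most $C\ell^{-d}$ connected sets on which $\tilde\mu\ge\ell^s$. Outside them, $\tilde\mu\le3C_0\ell^s$.

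Let $Z$ be one of these sets. Let $w$ be the difference of two members of $\mathcal F$ whose costs differ by at most $\epsilon$. Consider the closed dyadic cubes of side $t$ that meet $Z$. Any two are joined by a chain of distinct such cubes in which consecutive ones touch.

If $t^{\min\{s,1\}}\le\ell^s/C$, then $\tilde\mu\ge\ell^s/2$ on the threefold dilate of each such cube, intersected with $\Omega$. Apply the Poincaré inequality on these boxes and sum along the chain. With Lemma 1 and the Lipschitz property of $w$, this bounds the oscillation of $w$ on $Z$ by
$$Ct+Ct^{1-d}\ell^{-s}\sqrt\epsilon.$$
This is at most $\varepsilon$ when $t$, and then $\epsilon$, are suitable constant multiples of powers of $\varepsilon$.

Classify each $f\in\mathcal F$ by three items:

- the cell containing an associated $(u,\theta)$, in a partition on whose cells the cost varies by at most $\epsilon$;
- its value, rounded to precision $\varepsilon$, at one fixed point of each set $Z$;
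- its nearest element in an $\ell^2$-net of $\mathcal F$ in the sup norm.

Uniformly bounded and Lipschitz convex functions on $\Omega$ have sup norm entropy at most $C\ell^{-d}$ at scale $\ell^2$ (Bronshtein, 1976). The number of classes is therefore at most $\exp\{C\ell^{-d}\log(e/\varepsilon)\}$. Two members of a class differ by at most $2\varepsilon$ on the sets $Z$ and by at most $2\ell^2$ everywhere. So each class fits in a bracket of squared $L^2(\mu)$ size at most $C\varepsilon^2+C\ell^4(\ell^s+\varepsilon^2)\le C\varepsilon^2$. ∎

The definition of the pilot gives $\mathsf d(\tilde\mu,\mu)\le2\,\mathsf d(\hat\mu,\mu)+n^{-1/2}$, and likewise for $\nu$. Put
$$\delta_n=\max\{n^{-1/2},\mathsf d(\tilde\mu,\mu),\mathsf d(\tilde\nu,\nu)\}.$$
By (2), $\sqrt n\,\delta_n$ has uniformly sub-Gaussian tails. Decompose
$$\hat c_\theta(u)-c_\theta(u)=(\mathbb P_2-\mathbb P)\tilde h_{u,\theta}-\{c_\theta(u)-\mathbb P\tilde h_{u,\theta}\}.\tag{14}$$
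Theorem 1 applies with $\epsilon\le C/n$ and $\omega\le6$. It shows that the supremum of the term in braces has expectation at most $Cr_n$.

Condition on the first fold. Up to additive constants, the functions $\tilde h_{u,\theta}$ form a uniformly bounded class $\mathcal H_n$ with polynomially many members. The expected supremum of the first term in (14) is thus at most $C\sqrt{\log n/n}$. This settles the case $s\le d-4$.

Now let $s>d-4$. Applying (4) and (8) to indicators of dyadic cubes gives, for every $i$,
$$\|\tilde\mu-\mu\|_\infty\le C\{2^{-is}+(1+i)2^{id/2}\delta_n\},\tag{15}$$
and likewise for $\nu$. With probability at least $1-C/n$, both sup norm errors are therefore at most $(\log n)^{-2}$.

On this event, use Lemma 4, for each marginal, when $\varepsilon\ge C/\log n$. For smaller $\varepsilon$, use the cardinality of $\mathcal H_n$. Since $2d/(s+4)<2$, there is $a'>0$ such that, for $b$ in any bounded range,
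$$\int_0^b\sqrt{1+\log N_{[\,]}(\varepsilon,\mathcal H_n,L^2(\mathbb P))}\,d\varepsilon\le Cb^{a'}+C(\log n)^{-1/2}.\tag{16}$$
For a class bounded by $b$, the expected supremum of $\sqrt n\,|\mathbb P_2-\mathbb P|$ is at most a constant times this integral (van der Vaart and Wellner, 1996, Theorem 2.14.2). Hence the first term in (14) has expected supremum at most $Cn^{-1/2}$. ∎

### A.3 Proof of Theorem 3

By the Arzelà–Ascoli theorem, conjugate pairs form a relatively compact set in $C(\Omega)^2$. If costs and densities converge uniformly, every limit of optimal pairs is an optimal pair for the limiting problem. By (15), the pilot densities converge uniformly in probability.

**Part (i).** By these facts, the sup distance from $(\tilde f,\tilde g)$ to the compact set of optimal pairs for $(\chi_{u,\theta},\mu,\nu)$ is $o_p(1)$. Apply Theorem 1 with a nearest optimal pair. Then $\omega=o_p(1)$, so the term in braces in (14) is $o_p(n^{-1/2})$.

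By compactness, the variance of $\tilde h_{u,\theta}$ under $\mathbb P$ is bounded away from zero with probability tending to one. Conditionally on the first fold, the summands are i.i.d. and bounded, and their sample variance is consistent. The Berry–Esseen theorem gives the claim.

**Part (ii).** Take two optimal pairs for the same problem. By Lemma 1 with $\epsilon=0$, their first components have equal gradients almost everywhere on the connected, relatively open set $\{\mu>0\}$. They therefore differ by a constant on $\operatorname{supp}\mu$. Both pairs satisfy $f(x)+g(y)=\chi(x,y)$ on the support of an optimal coupling. So the second components differ by the opposite constant on $\operatorname{supp}\nu$.

This proves uniqueness of $h_{u,\theta}$. By compactness, $h_{u,\theta}$ is continuous in $(u,\theta)$, uniformly on $\operatorname{supp}\mathbb P$.

Next, let $\omega_n$ be the supremum over $(u,\theta)$ of the sup distance used in part (i). We claim that $\omega_n=o_p(1)$. By compactness, it suffices to prove the following. If $(u_n,\theta_n)\to(u,\theta)$, with costs $\chi_n\to\chi$, then every optimal pair $(f,g)$ for $(\chi,\mu,\nu)$ is a uniform limit on $\Omega$ of optimal pairs for $(\chi_n,\mu,\nu)$.

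Take any optimal pairs $(f_n^0,g_n^0)$ for $\chi_n$. After shifting them by opposite constants, they are within some $\epsilon_n\to0$ of $(f,g)$ on the two supports. We may assume $\epsilon_n\ge\|\chi_n-\chi\|_\infty$. Let $g_n^1$ equal $g_n^0$ on $\operatorname{supp}\nu$ and $g-2\epsilon_n$ elsewhere, and set
$$f_n(x)=\inf_{y\in\Omega}\{\chi_n(x,y)-g_n^1(y)\},\qquad g_n(y)=\min_{x\in\Omega}\{\chi_n(x,y)-f_n(x)\}.$$
Then $f_n\ge f_n^0$ on $\operatorname{supp}\mu$ and $g_n\ge g_n^0$ on $\operatorname{supp}\nu$, so $(f_n,g_n)$ attains the dual maximum. It is within $4\epsilon_n$ of $(f,g)$ on $\Omega$. Normalizing $f_n(0)=0$ proves the claim.

Theorem 1 now gives
$$\sup_{u,\theta}|c_\theta(u)-\mathbb P\tilde h_{u,\theta}|=o_p(n^{-1/2}).\tag{17}$$
Lemma 4, applied with the true marginals, shows that $\{h_{u,\theta}\}$ has a finite bracketing integral and is therefore Donsker. Up to additive constants, the differences $\tilde h_{u,\theta}-h_{u,\theta}$ are bounded by $2\omega_n$ on $\operatorname{supp}\mathbb P$. They also satisfy a bound of the form (16). The maximal inequality, applied conditionally on the first fold, gives
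$$\sup_{u,\theta}|(\mathbb P_2-\mathbb P)(\tilde h_{u,\theta}-h_{u,\theta})|=o_p(n^{-1/2}).$$
Together with (14) and (17), this proves the expansion. Weak convergence and continuity of the limit follow from the Donsker property and the continuity of $h_{u,\theta}$. ∎

### A.4 Proof of Theorem 4

**Part (i).** Condition on the first two folds. The function $\hat h$ is a sum of a function of $x$ and a function of $y$, and it lies below $\chi_{\hat u,\theta_0}$. Hence $\mathbb P\hat h\le c_{\theta_0}(\hat u)\le0$ under the null. Let $\sigma^2$ be its variance under $\mathbb P$.

If $\sigma\le n^{-1/6}$, Chebyshev's inequality bounds the rejection probability by $\sigma^2n^{1/4}\le n^{-1/12}$.

Suppose that $\sigma>n^{-1/6}$. Boundedness gives $\mathbb E(\hat\sigma-\sigma)^2\le\mathbb E|\hat\sigma^2-\sigma^2|\le Cn^{-1/2}$. So the critical value is at least $z_{1-\alpha}\sigma$, except with probability at most $Cn^{-1/4}$. The Berry–Esseen error is at most $C/(\sigma\sqrt n)\le Cn^{-1/3}$. This proves (i).

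**Part (ii).** If $D(\theta_0)>0$, positive homogeneity shows that the maximum defining it is attained on the unit sphere. The bounds on the two terms in (14) then give $\mathbb P\hat h\ge D(\theta_0)-O_p(r_n)$, uniformly. Also $(\mathbb P_3-\mathbb P)\hat h=O_p(n^{-1/2})$, and the critical value is bounded. This proves (ii).

**Part (iii).** Uniform consistency implies that the distance from $\hat u$ to the set of maximizers is $o_p(1)$. Choose a net point $\bar u$ within $1/n$ of a nearest maximizer. Then $\|\hat u-\bar u\|=o_p(1)$ and $c_{\theta_0}(\bar u)\ge-C/n$.

Since $\hat c_{\theta_0}(\hat u)\ge\hat c_{\theta_0}(\bar u)$, the asymptotic equicontinuity implied by Theorem 3(ii) gives
$$0\ge c_{\theta_0}(\hat u)\ge c_{\theta_0}(\bar u)-o_p(n^{-1/2}).$$
By (17), $\sqrt n\,\mathbb P\hat h=o_p(1)$. The variance of $\hat h$ is bounded away from zero with probability tending to one. The conditional Berry–Esseen theorem on the third fold completes the proof. ∎

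### A.5 Proof of Theorems 5 and 6(iii)

**Step 1: Reduction to a nearly quadratic cost.** By continuity, $\nabla^2_{xy}\chi$ is nonsingular at an interior point $(x_0,y_0)$. Put
$$f(x)=\chi(x,y_0)-\tfrac12\|x-x_0\|^2.$$
For $y$ near $y_0$, the Hessian of $\chi(\cdot,y)-f$ has eigenvalues in $[1/2,3/2]$ throughout $\Omega$. Let $\xi(y)$ be its minimizer and $g(y)$ its minimum. By the implicit function theorem, $\xi$ is a bi-Lipschitz $C^1$ diffeomorphism near $y_0$. Moreover, $\nabla g(y)=\nabla_y\chi(\xi(y),y)$. The cost $S(x,y)=\chi(x,y)-f(x)-g(y)$ therefore satisfies
$$\tfrac14\|x-\xi(y)\|^2\le S(x,y)\le\|x-\xi(y)\|^2,\qquad\|\nabla S(x,y)\|\le C\|x-\xi(y)\|.\tag{18}$$

Fix two balls $B_0,B_1$ near $y_0$ whose radii are small relative to their distance. By (18), we can arrange that every value of $S$ on the blocks $\xi(B_i)\times B_i$ is below every value on the two mixed blocks. Fix smooth probability densities $\mu_*$ and $\nu_*$ supported in $\xi(B_0)$ and $B_0$.

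**Step 2: The marginals.** Let $\ell$ and $\varepsilon$ be small, and put $b=\varepsilon\ell$ and $m=b^{s+d}$. Place $N\asymp\ell^{-d}$ pairs of points $y_k^\pm$ well inside $B_1$, with $\|y_k^+-y_k^-\|=\ell$. Keep distinct pairs at distance at least $M\ell$, where $M$ is a large constant.

Let $\nu_k^\pm$ and $\mu_k^\pm$ be copies of a fixed smooth probability density, rescaled to the balls of radius $b$ around $y_k^\pm$ and $\xi(y_k^\pm)$. For $t\in[-1,1]^N$, define
$$\mu=(1-2Nm)\mu_*+m\sum_k(\mu_k^++\mu_k^-),$$
$$\nu_t=(1-2Nm)\nu_*+m\sum_k\{(1+t_k)\nu_k^++(1-t_k)\nu_k^-\}.$$
These densities belong to $\mathcal P$ when $L$ is large.

Since $\mu(\xi(B_i))=\nu_t(B_i)$, any coupling puts equal mass on the two mixed blocks. Exchanging that mass lowers the cost, so an optimal coupling puts none there.

Let $S_k^\pm=S(\xi(y_k^\mp),y_k^\pm)\asymp\ell^2$. If $t_k>0$, the bump at $y_k^+$ must receive mass at least $mt_k$ from bumps other than $\mu_k^+$. By (18) and the choice of $M$, each unit of this mass costs at least $S_k^+-C\varepsilon\ell^2$. The case $t_k<0$ is symmetric. Transporting within each pair attains this bound up to $Cm\varepsilon\ell^2$ per pair.

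Adding back $\mu f+\nu_tg$, we obtain
$$T_\chi(\mu,\nu_t)=\text{const}+m\sum_k\big\{a_kt_k+S_k^+t_k^++S_k^-t_k^-\big\}+O(Nm\varepsilon\ell^2).\tag{19}$$
Here $|a_k|\le C\ell$, and $t_k^\pm$ are the positive and negative parts of $t_k$.

**Step 3: Two priors.** The nonparametric term in the lower bounds matters only when $d\ge5$, which we assume in Steps 3 and 4. Put $K=\lceil\log n\rceil$ and $\varepsilon=K^{-3}$. The radius $b$ will be a negative power of $n$.

Let $\tau_0,\dots,\tau_K$ be the extremal points of the Chebyshev polynomial of degree $K$ on $[-1,0]$. Lagrange interpolation gives numbers $\lambda_i$ such that $P(K^{-2})=\sum_i\lambda_iP(\tau_i)$ for all polynomials of degree at most $K$. Their signs alternate. Applying the formula to the Chebyshev polynomial itself therefore gives
$$\sum_i|\lambda_i|=\cosh\{K\operatorname{arcosh}(1+2K^{-2})\}\le\cosh2<4.$$
Normalize $\sum_i\lambda_i^+\delta_{\tau_i}$ and $\delta_{K^{-2}}+\sum_i\lambda_i^-\delta_{\tau_i}$ to probability measures $\Xi_0$ and $\Xi_1$. They have the same first $K$ moments. The mean of $t^+$ is zero under $\Xi_0$ and at least $K^{-2}/4$ under $\Xi_1$. Because the means of $t$ agree, the means of $t^-$ differ by the same amount.

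Draw the $t_k$ independently from either prior. The means of the sum in (19), including its factor $m$, differ by at least a constant times
$$Nm\ell^2K^{-2}\asymp b^{s+2}K^{-3d+4}.\tag{20}$$
The remainder in (19) is of smaller order. So is the standard deviation, which is at most $Cm\ell\sqrt N$. The OT values under the two priors are thus separated by a constant multiple of (20), with probability tending to one.

**Step 4: The priors are indistinguishable.** Only one sample depends on $t$. Its density is $\rho_t=q\rho_{\rm ret}+(1-q)\nu_t$, with $q=0$ for Theorem 5. Let $V_k$ be the union of the two balls around $y_k^\pm$. On $V_k$ we can write $\rho_t=\rho_0(1+t_k\zeta_k)$, where $\int_{V_k}\zeta_k\rho_0=0$. Put $I_k=\int_{V_k}\zeta_k^2\rho_0$. We choose $b$ so that $3nI_k\le C$:

- For Theorem 5, $I_k=2m$, and we take $b=n^{-1/(s+d)}$.
- For $\mathcal R_\gamma$, we take $R=\mu_*\otimes\nu_*$ and the same $b$. Then $I_k\le2m$, and $(1-q)\nu_t\ge\gamma\rho_t$ for large $n$.
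- For $\mathcal R_0$, we take $R$ uniform. Then $\rho_0\ge q$ and $I_k\le Cb^{2s+d}$, and we take $b=n^{-1/(2s+d)}$.

Condition on which observations fall in each $V_k$. The law of this information does not depend on $t$. Given it, the observations in different sets $V_k$ are independent under each mixture.

Suppose that $V_k$ contains $n_k$ observations. Their likelihood ratio relative to $t_k=0$ is a product of $n_k$ factors $1+t_k\zeta_k$, whose expansion consists of orthogonal terms. The squared $L^2$ distance between the two mixture likelihood ratios is therefore
$$\sum_i\binom{n_k}i\Big(\frac{I_k}{\rho_0(V_k)}\Big)^i\big(\mathbb E_{\Xi_1}t^i-\mathbb E_{\Xi_0}t^i\big)^2.$$
Terms with $i\le K$ vanish, and $\mathbb E\binom{n_k}i\le(3n\rho_0(V_k))^i/i!$. So the total variation distance between the two mixtures is at most
$$N\Big(\sum_{i>K}C^i/i!\Big)^{1/2}.$$
This tends to zero because $N\le Cn$ and $K\ge\log n$. An estimator with error below half the separation in Step 3 would distinguish the mixtures. Hence every estimator makes an error of order (20), under one of the priors, with probability at least $1/2-o(1)$.

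**Step 5: The parametric term.** For any $d$, fix small $\ell$ and $\varepsilon$ that do not depend on $n$. Set all $t_k$ equal to a scalar $t\in[-1/2,1/2]$. By (19), the OT value is not affine in $t$, and hence not constant.

Divide the interval between two points with different values into $\lceil C\sqrt n\rceil$ equal steps. Across some step, the value changes by at least a constant times $n^{-1/2}$. For large $C$, the $\chi^2$ divergence per observation across that step is at most $1/(100n)$. The total variation distance between the two sample laws is then below $1/2$. Every estimator therefore errs by at least half the change, at one of the two points, with probability at least $1/4$. ∎

### A.6 Proof of Theorem 6(i) and (ii)

The class $\{\chi_{u,\theta}\}$ is bounded and Lipschitz in a finite-dimensional parameter. The sample average therefore estimates $R\chi_{u,\theta}$ uniformly at rate $n^{-1/2}$, and it remains to estimate the OT term.

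Construct $\tilde\mu$ as before. Choose $\tilde\nu$ and $\tilde\rho_{\rm ret}$ in the finite subset of $\mathcal P$ to minimize
$$\mathsf d(\tilde\rho_{\rm ret},\hat\rho_{\rm ret})+\mathsf d(\tilde\rho,\hat\rho),\qquad\text{where }\tilde\rho=q\tilde\rho_{\rm ret}+(1-q)\tilde\nu.$$
Hats denote first-fold empirical measures. Let $\delta_n$ be the maximum of $n^{-1/2}$, $\mathsf d(\tilde\mu,\mu)$, $\mathsf d(\tilde\rho,\rho)$ and $\mathsf d(\tilde\rho_{\rm ret},\rho_{\rm ret})$. By (2), $\sqrt n\,\delta_n$ has uniformly sub-Gaussian tails.

**Part (i).** Here $\rho\le C\nu$ and $\rho_{\rm ret}\le C\nu$. Every member $\psi$ of the family in (1), with weight $\kappa$, therefore satisfies
$$|(\tilde\nu-\nu)\psi|\le C\big(\delta_n\sqrt{\kappa\,\nu\psi}+\delta_n^2\kappa\big).$$
Considering the cases $\nu\psi\ge\delta_n^2\kappa$ and $\nu\psi<\delta_n^2\kappa$ separately gives $\mathsf d(\tilde\nu,\nu)\le C\delta_n$. Hence Theorem 1 bounds the dual loss as in Appendix A.2.

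On the second fold, estimate $\nu\tilde g$ by the sample analog of $(\rho\tilde g-q\rho_{\rm ret}\tilde g)/(1-q)$. Brackets in $L^2(\nu)$ have size of at most the same order in $L^2(\rho)$ and $L^2(\rho_{\rm ret})$. The rest of Appendix A.2 applies unchanged.

**Part (ii).** Use the plug-in value $T_{\chi_{u,\theta}}(\tilde\mu,\tilde\nu)$. By duality, its error is at most the supremum of $|(\tilde\mu-\mu)f|+|(\tilde\nu-\nu)g|$ over conjugate pairs. The difference $\tilde\nu-\nu$ is a linear combination of $\tilde\rho-\rho$ and $\tilde\rho_{\rm ret}-\rho_{\rm ret}$. All these densities lie in the convex set $\mathcal P$, so the three resulting terms are handled in the same way. We treat $(\tilde\rho-\rho)g$.

The proof of Lemma 2, applied to the functions $0$ and $g$, gives affine functions $g_Q$ with
$$\sum_{Q\in\mathcal D_j}\sup_Q|g-g_Q|\le C2^{j(d-2)}.$$
Telescope these approximations up to level $i$. Use (8) with the functions $z_b\mathbf 1_Q$ for the increments, and (15) for the remainder. This gives, uniformly in $g$,
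$$|(\tilde\rho-\rho)g|\le C\delta_n\sum_{j\le i}(1+j)2^{j(d/2-2)}+C2^{-i(s+2)}.$$
Choose $2^i\asymp n^{1/(2s+d)}$ and take expectations. ∎
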